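# The Price of Feature Hashing for Large Scale Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Keywords:** feature hashing, collaborative filtering, lower bounds, nuclear norm, concentration inequalities

## Abstract

Feature hashing stores a factorization $M\approx U^\top W$, with $U,W\in\mathbb R^{r\times n}$, in two tables that are $\lambda$ times smaller than the factors. We determine, to leading order, how much of $M$ the best choice of tables can capture. The result holds for matrices with balanced rows and columns, when $\lambda$ is at least polylogarithmic and $n$ at least polynomial in $r$, $\lambda$ and the balance parameter. Hashing then acts as a squared nuclear norm penalty of weight $\lambda^2/r$. Its effective rank is $r/\lambda^2$, whereas truncation to the same memory keeps rank $r/\lambda$. For large $\lambda\le\sqrt r$ we also show that a third hashed factor restores a rank of order $r/\lambda$, and that dense Gaussian projections of the same size do not.

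## 1 Introduction

Factor models describe the interaction of $n$ users with $n$ items through inner products. Given a matrix $M\in\mathbb R^{n\times n}$, they look for $U,W\in\mathbb R^{r\times n}$ with

$$M\approx U^\top W. \tag{1}$$

When $n$ is large, the factors may not fit in memory. Weinberger et al. (2009, Section 4) proposed to hash each factor into a table of $m$ numbers and to evaluate (1) by table lookup. On average, $\lambda=rn/m$ entries then share one number. The inner dimension $r$ no longer affects the memory footprint, and so it appears to be free.

The guarantees for this scheme describe what happens when *given* factors are hashed (Karatzoglou et al., 2010). In practice the tables are learned after the hash functions have been drawn. A learner can change basis, exploit lucky collisions, and cancel one collision against another. The tight bounds for hashing a fixed vector (Freksen et al., 2018) do not limit such a learner. Counting parameters gives only $m\gtrsim nK$ for a target of rank $K$.

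We show that for large balanced matrices the learner gains essentially nothing from this freedom. When $r/K$ is at least polylogarithmic, capturing half the energy of a target with $K$ equal singular values takes about $n\sqrt{Kr}$ buckets. This is the geometric mean of the size $nK$ of the target's own factors and the size $nr$ of the uncompressed ones. We know of no earlier lower bound beyond parameter counting for this model.

There are three contributions. 1. In Sections 3.1 and 3.2 we bound what *every* pair of tables can capture, for balanced matrices, at least polylogarithmic $\lambda$ and polynomially large $n$. A closed-form encoding matches the bound, including its leading constant. 2. In Section 3.3 we prove the analogous bound for dense Gaussian projections. It holds for arbitrary matrices, up to an additive term, when $\lambda$ and $n/r$ are large and $\lambda\le n$. 3. In Section 3.4 we show that a third factor removes the loss for large $\lambda\le\sqrt r$. With three factors, hashing is polynomially more expressive than dense projection.

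## 2 Hashed Factorizations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. Singular values are ordered as $\sigma_1\ge\sigma_2\ge\cdots$. The letters $c,C$ denote positive absolute constants. Throughout, $M\ne0$ and $r\le n$.

**Definition 1.** For each entry $e=(a,i)$ of an $r\times n$ matrix, draw $h(e)\in\{1,\dots,m\}$ and $\xi(e)\in\{\pm1\}$ independently and uniformly. The hashed feature map and its adjoint are

$$\phi(A)_b=\sum_{e:\,h(e)=b}\xi(e)A_e,\qquad U(u)_e=\xi(e)\,u_{h(e)} .$$

An independent pair $(h',\xi')$ defines $\phi'$ and $W(w)$. The *load* is $\lambda=rn/m\ge1$. The *gain* on $M$ is

$$\operatorname{gain}(M)=\|M\|^2-\inf_{u,w\in\mathbb R^m}\|M-U(u)^\top W(w)\|^2 .$$

The products $X=U(u)^\top W(w)$ are closed under scaling, so the gain equals the supremum of $\langle M,X\rangle^2/\|X\|^2$ over $X\ne0$. The tables may depend on both $M$ and the hash functions.

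We identify $\phi$ with an $m\times rn$ matrix. In the *dense model* this matrix has independent $N(0,1/m)$ entries instead, and everything else is unchanged.

The gain will be compared with a deterministic quantity. Put

$$\kappa=\frac r{\lambda^2}=\frac{m^2}{rn^2},\qquad G(M)=\|M\|^2-\min_Y\Big[\|M-Y\|^2+\frac1\kappa\|Y\|_*^2\Big]. \tag{2}$$

If $\tau>0$ solves $\sum_i(\sigma_i(M)-\tau)_+=\kappa\tau$, then

$$G(M)=\sum_i(\sigma_i(M)-\tau)_+^2+\kappa\tau^2 . \tag{3}$$

We call $\kappa$ the *effective rank*, because

$$\tfrac12\sum_{i\le\lfloor\kappa\rfloor}\sigma_i(M)^2\le G(M)\le\sum_{i\le\lceil\kappa\rceil}\sigma_i(M)^2 . \tag{4}$$

Both facts are checked in Appendix A.

Finally, $M$ is *$\mu$-balanced* if every row and column has squared norm at most $\mu\|M\|_{\rm op}^2/n$. Necessarily $\mu\ge1$. A matrix of rank $K$ with the usual incoherence parameter $\mu_0$ is $\mu_0K$-balanced.

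## 3 Analysis

We begin with what can be achieved without training. Shrink the singular values of $M$ by $\tau$, sample $r$ singular pairs, hash the two resulting factors, and rescale. The calculation is in Appendix A.

**Lemma 2.** In both the hashed and the dense model, for every $M$, this encoding gives a product $X$ with

$$\|M\|^2-\mathbb E\|M-X\|^2\ge\frac{G(M)}{1+3/m+5/\lambda}.$$

In particular, $\mathbb E\operatorname{gain}(M)$ is at least the right-hand side.

### 3.1 The Best Tables

Our main result says that training cannot improve on Lemma 2.

**Theorem 3.** Let $0<\epsilon<1$, let $M$ be $\mu$-balanced, and put $R=3r\lambda\mu$. If $\lambda\ge C\epsilon^{-12}\log^3R$ and $n\ge R^{15}$, then in the hashed model

$$\mathbb E\,\big|\operatorname{gain}(M)-G(M)\big|\le\epsilon\,G(M).$$

Moreover, $\operatorname{gain}(M)\le(1+\epsilon)G(M)$ with probability at least $1-R^{-3}$.

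The load need not grow with $n$, and there is no restriction on the norm or precision of the tables. We have not optimized the exponents.

**Corollary 4.** Under the hypotheses of Theorem 3, suppose that $M$ has exactly $K$ nonzero singular values, all equal. Then

$$\mathbb E\left|\inf_{u,w}\frac{\|M-U(u)^\top W(w)\|^2}{\|M\|^2}-\frac{Krn^2}{Krn^2+m^2}\right|\le\epsilon .$$

*Proof.* Here $\tau=\sigma_1K/(K+\kappa)$, so (3) gives $G(M)=\|M\|^2\kappa/(K+\kappa)$. ∎

Some balance assumption is necessary. Take $M=e_1e_1^\top$ and $r=2\lambda^2$, so that $G(M)=2/3$. Use only the buckets $h(1,1)$ and $h'(1,1)$. The product can be made equal to $M$ unless another pair of entries $(a,i),(a,j)$ falls into these two buckets. The expected number of such pairs is at most $rn^2/m^2+2n/m=1/2+1/\lambda$. Hence the gain is $1$ with probability at least $1/2-1/\lambda$.

### 3.2 Unavoidable Noise

The reason for Theorem 3 is that a table cannot concentrate its factor on a few directions. Most of the mass of $U(u)$ is spread over all $r$ directions, and it appears in the product as noise.

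As stated, this is false for sparse tables, since a single bucket gives a factor of rank about $\lambda$ at most. Nor can we simply discard the large buckets, since they might cancel the noise of the others. The remedy is to measure a table by a clipped norm.

Let $\gamma=R^{-6}$ and $s=\lceil\gamma m\rceil$. For $u\in\mathbb R^m$, let $\theta$ be the $s$-th largest of the numbers $|u_b|$. Let $\bar u$ be $u$ with each coordinate clipped to $[-\theta,\theta]$.

**Lemma 5.** Let $0<\alpha\le1/20$, $\lambda\ge C\alpha^{-12}\log^3R$ and $n\ge R^{15}$. With probability at least $1-3e^{-s}$, the following hold for all $u\in\mathbb R^m$.

1. $U(u)$ and $U(\bar u)$ differ in at most $2\lambda s$ columns, and $\|U(\bar u)\|^2\le2\lambda\|\bar u\|^2$.
2. At most $\alpha r$ of the $r$ singular values of $U(u)$ are smaller than $(1-\alpha)\sqrt{\lambda/r}\,\|\bar u\|$.

The proof is in Appendix B. Note that the second statement concerns the *unclipped* factor.

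Such bounds pass to products by intersecting subspaces. If at most $p$ singular values of $U$ are below $x$, and at most $p'$ singular values of $W$ are below $x'$, then

$$U^\top W\text{ has at least }r-p-p'\text{ singular values of size at least }xx'. \tag{5}$$

Next we split the target as $M=M_1+M_2$. Both parts have the singular vectors of $M$, and the singular values of $M_2$ are $\min\{\sigma_i(M),(1+\alpha)\tau\}$.

**Lemma 6.** Let $1/\lambda\le\alpha\le1/20$ and $y,\omega,\Delta\ge0$. Suppose that $X$ has at least $(1-2\alpha)r$ singular values of size at least $(1-\alpha)^2\lambda y/r$, and that

$$|\langle M_2,X\rangle|\le(\tau+\omega)y+\Delta\|X\|.$$

Then

$$|\langle M,X\rangle|\le\left(\frac{\sqrt{G(M)}+\sqrt\kappa\,\omega}{\sqrt{1-7\alpha}}+\Delta\right)\|X\| .$$

*Proof.* Each singular value above $(1+\alpha)\tau$ contributes at least $\alpha\tau$ to the sum that defines $\tau$. So $M_1$ has rank $q\le\kappa/\alpha\le\alpha r$.

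Write $\|X\|^2=x_1^2+x_2^2$, where $x_1^2=\sum_{j\le q}\sigma_j(X)^2$. Von Neumann's trace inequality gives $|\langle M_1,X\rangle|\le\|M_1\|x_1$. The hypothesis on the singular values gives

$$x_2^2\ge(1-3\alpha)(1-\alpha)^4y^2/\kappa\ge(1-7\alpha)y^2/\kappa .$$

By Cauchy–Schwarz,

$$\|M_1\|x_1+(\tau+\omega)y\le\sqrt{\frac{\|M_1\|^2+\kappa(\tau+\omega)^2}{1-7\alpha}}\;\|X\| .$$

By (3), $\|M_1\|^2+\kappa\tau^2\le G(M)$. The triangle inequality in $\mathbb R^2$ finishes the proof. ∎

*Proof of Theorem 3.* Take $\alpha=c\epsilon$, so that $\alpha\ge1/\lambda$. Scale $M$ to have $\|M\|_{\rm op}=1$. Since $\kappa\tau\ge1-\tau$ and $\kappa\le r$, we have

$$\tau\ge\frac1{2r},\qquad G(M)\ge\kappa\tau^2\ge\frac1{4r\lambda^2},\qquad\|M\|^2\le\mu,\qquad m\ge R^{14}. \tag{6}$$

*Signal.* Put $Q=I_r\otimes M_2$, so that $\langle M_2,U(u)^\top W(w)\rangle=u^\top\phi Q\phi'^\top w$. For a fixed matrix $Z$, summing the variance bound (8) of Appendix A over pairs of columns gives

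$$\mathbb E\|Z^\top\phi^\top\phi Z-Z^\top Z\|\le\sqrt{2/m}\,\|Z\|^2 .$$

Apply this to $\phi$ with $Z=Q$, and then to $\phi'$ with $Z=(\phi Q)^\top$. Since $\mathbb E\|\phi Q\|^2=\|Q\|^2\le r\mu$, we obtain

$$\mathbb E\big(\|\phi Q\phi'^\top\|_{\rm op}^2-\|Q\|_{\rm op}^2\big)_+\le3r\mu/\sqrt m .$$

By Markov's inequality and (6), the excess is at most $\alpha\tau^2$ except with probability $R^3/\sqrt m\le R^{-4}$. In that case

$$\|\phi Q\phi'^\top\|_{\rm op}\le(1+2\alpha)\tau . \tag{7}$$

Assume (7), and assume the conclusions of Lemma 5 for both factors. The total failure probability is at most $R^{-4}+6e^{-s}\le R^{-3}$.

*Clipping.* Fix any $u,w$. Put $X=U(u)^\top W(w)$, $\bar X=U(\bar u)^\top W(\bar w)$ and $y=\|\bar u\|\|\bar w\|$. Then $\|\bar X\|\le2\lambda y$.

The difference $X-\bar X$ is supported on the union of at most $2\lambda s\le4\gamma rn$ rows and as many columns. Rows and columns of $M_2$ are no longer than those of $M$, because $M_2M_2^\top\preceq MM^\top$ and $M_2^\top M_2\preceq M^\top M$. So the part of $M_2$ on that union has norm at most $\sqrt{8\gamma r\mu}\le R^{-2}=:\Delta$. By (6), $2\lambda\Delta\le\alpha\tau$. Together with (7), this gives

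$$|\langle M_2,X\rangle|\le|\langle M_2,\bar X\rangle|+\Delta(\|\bar X\|+\|X\|)\le(1+3\alpha)\tau y+\Delta\|X\| .$$

*Noise.* By Lemma 5 and (5), $X$ meets the hypotheses of Lemma 6 with $\omega=3\alpha\tau$. Also $\sqrt\kappa\,\tau\le\sqrt{G(M)}$ and $\Delta\le\alpha\sqrt\kappa\,\tau$. Therefore $\operatorname{gain}(M)\le(1+C\alpha)G(M)$, which is the second claim.

On the failure event the gain is at most $\mu$, and $\mu R^{-3}\le\alpha G(M)$ by (6). Hence $\mathbb E(\operatorname{gain}-G)_+\le C\alpha G$. Lemma 2 gives $\mathbb E(G-\operatorname{gain})\le C\alpha G$. The first claim follows from $|t|=2t_+-t$. ∎

### 3.3 Dense Projections

Replacing the hash functions by Gaussian projections does not avoid the loss. In this model the bound holds over a much wider range.

**Theorem 7.** Let $0<\epsilon<1$, $C\epsilon^{-4}\le\lambda\le n$ and $n\ge Cr/\epsilon^2$. For every fixed $M$, the dense model satisfies

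$$\sqrt{\operatorname{gain}(M)}\le(1+\epsilon)\sqrt{G(M)}+C\frac{\sqrt m}{n}\|M\|$$

with probability at least $1-Ce^{-c\epsilon^2m}$.

The proof is in Appendix C. Lemma 2 matches the first term.

### 3.4 Three Factors

Now consider products $U(u)^\top B(v)W(w)$. The middle factor is $r\times r$ and is generated independently at the same load $\lambda$, from a table of size $r^2/\lambda\le m$. Table sizes are assumed to be integers. The two models now behave differently.

**Theorem 8.** Let $C\le\lambda\le\sqrt r$, and let $M$ be any matrix of rank $K\le r/\lambda$. Put

$$\operatorname{err}(M)=\inf_{u,v,w}\|M-U(u)^\top B(v)W(w)\|^2/\|M\|^2 .$$

Each of the following holds with probability at least $0.9$.

1. If all three factors are hashed, then $\operatorname{err}(M)\le CK\lambda/r$.
2. If all three factors are dense and the nonzero singular values of $M$ are equal, then $\operatorname{err}(M)\ge1-Cr/(K\lambda^{3/2})$.

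The proof is in Appendix D. A sparse middle table switches off all but about $r/\lambda$ of the inner coordinates, together with the noise they carry. A dense middle factor has nearly full rank for every nonzero table, so it cannot do this.

## 4 Applications

**Collaborative Filtering.** Fix the number $k=m/n$ of stored values per user, and take it to be an integer. An ordinary factorization of rank $k$ captures $\sum_{i\le k}\sigma_i(M)^2$. In the range of Theorem 3, a hashed factorization of inner dimension $r$ has effective rank $k^2/r$. Raising $r$ at fixed memory therefore lowers the best attainable accuracy. This statement concerns unweighted squared error. It does not cover data in which a few users account for most of the loss.

**Low-Rank Adapters.** Some fine-tuning methods write each factor of a low-rank update as a trained combination of fixed random matrices (Koohpayegani et al., 2024). With Gaussian matrices this is the dense model. Theorem 7 then limits how well any fixed update can be approximated, whatever the optimizer.

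**Hashed Networks.** For $n=r$, Theorem 8 concerns a linear network with three square layers. Take $\lambda=n^{1/2}$, and let $M$ be an orthogonal projection of rank $K=n^{3/8}$. The hashed network attains relative squared error $O(n^{-1/8})$. With the same number of parameters in a Gaussian subspace for each layer, every network has relative squared error $1-O(n^{-1/8})$.

## 5 Related Work

**Weinberger et al. (2009)** introduce the model of Definition 1 and compute the variance of a hashed inner product. **Karatzoglou et al. (2010)** develop the model and give approximation bounds for it. The moment calculation behind Lemma 2 is of this kind. What we add is the converse for arbitrary tables.

**Freksen et al. (2018)** and **Jagadeesan (2019)** give tight conditions under which hashing preserves the norm of a vector chosen independently of the hash functions.

**Cavazza et al. (2018)** and **Mianjy et al. (2018)** obtain the penalty in (2), and its solution by shrinkage, from dropout. Dropout noise is drawn after the factors are chosen, so the penalty comes from an expectation. Hash collisions are known before the tables are chosen, which is why Lemma 5 is needed.

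**Chen et al. (2015)** apply hashing to neural networks. **Lin et al. (2019)** prove approximation and recovery guarantees for such networks, and **Desai and Shrivastava (2024)** compare parameter sharing with pruning. **Li et al. (2018)** train in dense random subspaces. **Li et al. (2025)** share adapter parameters at random and report accuracy matching that of a structured dense projection.

**Hayden et al. (2006)** show that all matrices in a dense random subspace of small enough dimension have a nearly flat spectrum. **Aubrun et al. (2010)** connect this with Dvoretzky's theorem. Lemma 9 below is a version of their argument. Lemma 5 is its substitute for hashed subspaces, where the statement fails without clipping. Its reduction to vectors with entries $0,\pm1$ follows an idea of **Bilu and Linial (2006)**, and its use of expansion resembles that of **Berinde et al. (2008)**.

## 6 Conclusion

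For large balanced matrices and at least polylogarithmic load, we have determined the approximation power of hashed matrix factorization to leading order. Compressing the factors by $\lambda$ divides the effective rank by $\lambda^2$, and training does not recover the difference. For large $\lambda\le\sqrt r$, a third hashed factor does recover it, up to a constant. The exact behaviour of the hashed model remains open at small load and when $r$ is comparable to $n$.

## A Shrinkage and Moments

*Proof of (3) and (4).* For $t\ge0$, let $Y_t$ be $M$ with its singular values replaced by $(\sigma_i-t)_+$. Then $\|M-Y_t\|_{\rm op}\le t$. So for every $Y$,

$$2\langle M,Y\rangle-\|Y\|^2-\frac{\|Y\|_*^2}\kappa\le\big(2\langle Y_t,Y\rangle-\|Y\|^2\big)+\Big(2t\|Y\|_*-\frac{\|Y\|_*^2}\kappa\Big)\le\|Y_t\|^2+\kappa t^2 .$$

Equality holds for $t=\tau$ and $Y=Y_\tau$, since $\|Y_\tau\|_*=\kappa\tau$. This proves (3).

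The choice $t=\sigma_{\lceil\kappa\rceil}$ gives the upper bound in (4). For the lower bound, take $Y$ to be half the rank-$\lfloor\kappa\rfloor$ truncation of $M$, and use $\|Y\|_*^2\le\kappa\|Y\|^2$. ∎

*Proof of Lemma 2.* Lemma 2 of Weinberger et al. (2009) implies that, for fixed $x,x'$,

$$\mathbb E\langle\phi x,\phi x'\rangle=\langle x,x'\rangle,\qquad\operatorname{Var}\langle\phi x,\phi x'\rangle\le\frac{\|x\|^2\|x'\|^2+\langle x,x'\rangle^2}m . \tag{8}$$

In the dense model (8) holds with equality. Thus $\hat A=U(\phi(A))$ has mean $A$. For a linear map $L$, summing (8) over the coordinates of $L$ gives

$$\mathbb E\|L(\hat A)\|^2\le(1+\tfrac1m)\|L(A)\|^2+\tfrac1m\|A\|^2\|L\|_{\rm HS}^2 . \tag{9}$$

For $L(A)=A^\top Z$, the Hilbert–Schmidt norm satisfies $\|L\|_{\rm HS}^2=n\|Z\|^2$. For the identity it satisfies $\|L\|_{\rm HS}^2=rn$.

A matrix $Y$ of rank at most $r$ can be written as $A^\top A'$ with $\|A\|^2=\|A'\|^2=\|Y\|_*$. Let $X_0=U(\phi(A))^\top W(\phi'(A'))$. Then $\mathbb EX_0=Y$. Applying (9) to each factor in turn gives

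$$\mathbb E\|X_0\|^2\le(1+\tfrac1m)^2\|Y\|^2+\frac\lambda r\Big(\lambda+2+\frac2m\Big)\|Y\|_*^2\le(1+\tfrac3m)\|Y\|^2+(1+\tfrac4\lambda)\frac{\|Y\|_*^2}\kappa .$$

We choose $Y$ by Maurey's sampling method. Draw $r$ singular pairs $(p_l,q_l)$ of $Y_\tau$ independently, with probabilities proportional to the singular values. Put $Y=(\kappa\tau/r)\sum_lp_lq_l^\top$. Then

$$\mathbb EY=Y_\tau,\qquad\|Y\|_*=\kappa\tau,\qquad\mathbb E\|Y\|^2\le\|Y_\tau\|^2+\kappa\tau^2/\lambda^2 .$$

Consequently $\mathbb E\langle M,X_0\rangle=\langle M,Y_\tau\rangle=G(M)$. Also $\mathbb E\|X_0\|^2\le\zeta G(M)$, where $\zeta=1+3/m+5/\lambda$. Take $X=X_0/\zeta$. ∎

## B Concentration for All Tables

We use Bernstein's inequality and three other standard facts. Here $\xi$ is a vector of independent uniform signs.

- Hoeffding: $\Pr[\langle a,\xi\rangle>x]\le\exp(-x^2/(2\|a\|^2))$.
- Hanson–Wright (Rudelson & Vershynin, 2013): $\Pr[|\xi^\top A\xi-\operatorname{tr}A|>x]\le2\exp(-c\min\{x^2/\|A\|^2,\,x/\|A\|_{\rm op}\})$.
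- Mirsky: $\sum_a(\sigma_a(A)-\sigma_a(A'))^2\le\|A-A'\|^2$.

*Proof of Lemma 5.* Set

$$\beta=\frac{\alpha^{3/2}}6,\qquad J=\Big\lceil\frac1\beta\log\frac1{\beta\sqrt\gamma}\Big\rceil,\qquad\eta=\frac{\beta^3}{2(J+1)} .$$

The hypotheses give $\beta^2\ge1/\lambda$, $J+1\le6\beta^{-1}\log R$ and $r^2\le s\le2\gamma m$. They also make $\eta^2\lambda/\log R$ as large an absolute constant as we wish.

For $s\le t\le m$, at most $(2e/\gamma)^t=e^{O(t\log R)}$ vectors in $\{0,\pm1\}^m$ have support of size at most $t$. We use this count in three union bounds, each of which contributes failure probability at most $e^{-s}$.

**(E1) Loads.** *Every set $P$ of buckets receives at most $2\lambda\max\{|P|,s\}$ entries.*

It suffices to consider $|P|=t\ge s$. The number of entries is binomial with mean $\lambda t$. It exceeds $2\lambda t$ with probability at most $e^{-\lambda t/3}$. Sum over $P$ and $t$.

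**(E2) Expansion.** *For every set $P$ of at most $2s$ buckets, at most $\beta^2\lambda s$ of the entries hashed to $P$ share their column with another entry hashed to $P$.*

It suffices to consider $|P|=2s$. The number $Z$ of entries of one column that are hashed to $P$ is binomial with parameters $r$ and $p=2s/m\le4\gamma$. Since $erp\le1$,

$$\mathbb E\exp(Z\mathbf 1_{Z\ge2})\le1+\sum_{j\ge2}\frac{(erp)^j}{j!}\le1+(erp)^2 .$$

Columns are independent, and $n(erp)^2\le60\gamma r\lambda s\le\beta^2\lambda s/2$. So the bound fails for $P$ with probability at most $e^{-\beta^2\lambda s/2}$. Sum over $P$.

**(E3) Isotropy.** *Let $z,z'\in\{0,\pm1\}^m$ be equal or have disjoint supports. Put $t=\max\{\|z\|^2,s\}$ and $t'=\max\{\|z'\|^2,s\}$. Then*

$$\big\|U(z)U(z')^\top-\tfrac\lambda r\langle z,z'\rangle I\big\|_*\le\eta\lambda\sqrt{tt'} .$$

We bound the probability that (E1) holds and (E3) fails. By transposition, assume $t\ge t'$. Take a $\frac12$-net of the operator-norm unit ball of $\mathbb R^{r\times r}$, of size at most $5^{r^2}\le5^t$. By duality, it suffices to bound the inner product with each $T$ in the net by $\eta\lambda\sqrt{tt'}/2$.

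Suppose the supports are disjoint. Condition on $h$ and on the signs of the entries hashed to the support of $z'$. The inner product equals $\langle TU(z'),U(z)\rangle$. This is a sum of independent signs whose squared coefficients total at most $\|U(z')\|^2\le2\lambda t'$. Hoeffding's inequality bounds the failure probability by $e^{-\eta^2\lambda t/16}$.

Suppose $z=z'$, and write $F=U(z)$. Then

$$\langle T,FF^\top\rangle=\sum_{a,i}T_{aa}F_{ai}^2+\sum_i\sum_{a\ne a'}T_{aa'}F_{ai}F_{a'i} .$$

The first sum has independent terms bounded by $1$. Its mean is $\frac\lambda r\|z\|^2\operatorname{tr}T$, and its variance is at most $\lambda t$. Given $h$, the second sum is a quadratic form in at most $2\lambda t$ signs. Its matrix has zero diagonal and operator norm at most $2$, hence squared Frobenius norm at most $8\lambda t$. By Bernstein and Hanson–Wright, each sum is within $\eta\lambda t/4$ of its mean, except with probability $2e^{-c\eta^2\lambda t}$.

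For each $t$ there are $e^{O(t\log R)}$ triples $(z,z',T)$. Summing over them and over $t\ge s$ proves (E3).

The rest of the proof is deterministic. We need one averaging fact. Suppose that weights $\nu_b\ge0$ total at most $\Lambda s$ on every set of $s$ buckets. Then

$$\sum_b\nu_bx_b\le\Lambda t\qquad\text{whenever }x\in[0,1]^m,\ \ \sum_bx_b\le t,\ \ t\ge s. \tag{10}$$

Indeed, $sx/t$ is a convex combination of indicators of sets of size at most $s$.

Fix $u$, and let $H$ be a set of $s$ buckets with the largest $|u_b|$. The matrices $U(u)$ and $U(\bar u)$ differ only at entries hashed to $H$. By (E1) there are at most $2\lambda s$ such entries. If $\theta=0$, the remaining claims are trivial. Otherwise scale so that $\theta=1$. Then $\|\bar u\|_\infty=1$ and $\|\bar u\|^2\ge s$.

Apply (10) with the bucket loads as weights and $x_b=\bar u_b^2$. This gives $\|U(\bar u)\|^2\le2\lambda\|\bar u\|^2$, which completes statement 1. For statement 2, put $\ell=\sqrt\lambda\,\|\bar u\|$.

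**Step 1: clipping is nearly a contraction of columns.** Define a diagonal $n\times n$ matrix $D$ as follows.

- $D_{ii}=1$ if no entry of column $i$ is hashed to $H$.
- $D_{ii}=1/|u_b|$ if exactly one entry is hashed to $H$, and its bucket is $b$.
- $D_{ii}=0$ if two or more entries are hashed to $H$.

Since $\|D\|_{\rm op}\le1$, we have $\sigma_a(U(u))\ge\sigma_a(U(u)D)$ for every $a$.

An entry $e$ of $U(u)D-U(\bar u)$ vanishes unless *another* entry of its column is hashed to $H$. In that case its magnitude is at most $|\bar u_{h(e)}|$. Let $\nu_b$ count the entries of this kind in bucket $b$. For any set $P$ of $s$ buckets, (E2) applied to $P\cup H$ gives $\sum_{b\in P}\nu_b\le\beta^2\lambda s$. By (10),

$$\|U(u)D-U(\bar u)\|\le\beta\ell . \tag{11}$$

**Step 2: rounding.** Let $g_j=(1-\beta)^j$, so that $g_J\le\beta\sqrt\gamma$. Round each $|\bar u_b|$ down to the set $\{g_0,\dots,g_J,0\}$, keeping its sign. The result is $\hat u=\sum_{j=0}^Jg_jz_j$, where the $z_j\in\{0,\pm1\}^m$ have disjoint supports.

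The numbers $x_b=(\bar u_b-\hat u_b)^2/\beta^2$ are at most $\max\{\bar u_b^2,\gamma\}$. So they lie in $[0,1]$ and total at most $2\|\bar u\|^2$. By (E1) and (10),

$$\sqrt\lambda\,\|\bar u-\hat u\|\le\sqrt2\,\beta\ell,\qquad\|U(\bar u)-U(\hat u)\|\le2\beta\ell . \tag{12}$$

**Step 3: the spectrum.** Let $t_j=\max\{\|z_j\|^2,s\}$ and $\rho=\sqrt{\lambda/r}\,\|\hat u\|$. Sum (E3) over all pairs of levels, and use Cauchy–Schwarz and $\sum_jg_j^2\le1/\beta$:

$$\|U(\hat u)U(\hat u)^\top-\rho^2I\|_*\le\eta\lambda\Big(\sum_jg_j\sqrt{t_j}\Big)^2\le\eta\lambda(J+1)\Big(\|\hat u\|^2+\frac s\beta\Big)\le\beta^2\ell^2 .$$

Since $(\sigma-\rho)^2\le|\sigma^2-\rho^2|$ for $\sigma\ge0$, it follows that $\sum_a(\sigma_a(U(\hat u))-\rho)^2\le\beta^2\ell^2$. Combining this with (11), (12) and Mirsky's inequality gives

$$\Big(\sum_{a=1}^r\big(\sigma_a(U(u)D)-\ell/\sqrt r\big)^2\Big)^{1/2}\le(4+\sqrt2)\beta\ell\le6\beta\ell .$$

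Hence at most $36\beta^2r/\alpha^2=\alpha r$ singular values of $U(u)D$ are below $(1-\alpha)\ell/\sqrt r$. The same is therefore true of $U(u)$. ∎

## C Gaussian Subspaces

Let $\Gamma$ be a $p\times q$ matrix with independent $N(0,1/m)$ entries. If $f$ is $1$-Lipschitz in the Frobenius norm, then

$$\operatorname{Var}f(\Gamma)\le1/m,\qquad\Pr[f(\Gamma)>\mathbb Ef(\Gamma)+x]\le e^{-mx^2/2}.$$

We also use the inequalities of Chevet and Gordon (Gordon, 1985). For a fixed matrix $Z$,

$$\mathbb E\|\Gamma Z\|_{\rm op}\le\frac{\sqrt p\,\|Z\|_{\rm op}+\|Z\|}{\sqrt m},\qquad\text{and if }p\le q,\quad\mathbb E\sigma_p(\Gamma)\ge\frac{\sqrt q-\sqrt p}{\sqrt m}. \tag{13}$$

**Lemma 9.** Let $F(u)$ be a dense $r\times N$ factor with table size $m=rN/\lambda$, where $r\le N$ and $2\le\lambda\le N$. Put $\rho_a=(1-\sqrt{a/N})\sqrt{\lambda/r}$. With probability at least $1-3e^{-m}$, every unit vector $u$ satisfies

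$$\sum_{a\le r/\lambda}\sigma_a(F(u))^2\le100,\qquad\sum_{a\le r}\big(\rho_a-\sigma_a(F(u))\big)_+^2\le C\log\lambda .$$

*Proof.* For a fixed unit vector $u$, the entries of $F(u)$ are independent $N(0,1/m)$.

The square root of the first sum is a $1$-Lipschitz seminorm of $F(u)$. By (13), its mean is at most $\sqrt{r/\lambda}\cdot2\sqrt{N/m}=2$. Except with probability $e^{-m}$, it is at most $5$ on a $\frac12$-net of the sphere of size $5^m$. It is then at most $10$ on the whole sphere. The same argument gives $\|F(u)\|\le2(\sqrt\lambda+3)\le8\sqrt\lambda$ on the sphere.

Let $f$ be the square root of the second sum. It is $1$-Lipschitz by Mirsky's inequality. Applying (13) to the first $a$ rows gives $\mathbb E\sigma_a(F(u))\ge\rho_a$. So $\mathbb Ef^2\le r/m\le1$ by the variance bound. Except with probability $e^{-m}$, we have $f\le C\sqrt{\log\lambda}$ on a $\lambda^{-1/2}$-net of size $(3\sqrt\lambda)^m$. Passing from the net to the sphere adds at most $8$. ∎

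*Proof of Theorem 7.* Take $\alpha=c\epsilon$. We may assume that $u,w$ are unit vectors. By hypothesis $\sqrt{r/n}\le\alpha/2$. So by Lemma 9, at most $Cr\log\lambda/(\alpha^2\lambda)\le\alpha r$ singular values of each factor are below $(1-\alpha)\sqrt{\lambda/r}$.

Let $Q=I_r\otimes M_2$. Apply (13) and concentration first to $\phi$ and then to $\phi'$. Except with probability $3e^{-\alpha^2m/2}$, we have $\|\phi Q\|\le2\|Q\|$ and

$$\|\phi Q\phi'^\top\|_{\rm op}\le(1+\alpha)\|\phi Q\|_{\rm op}+\frac{2\|Q\|}{\sqrt m}\le(1+\alpha)^3\tau+4\sqrt{r/m}\,\|M\| .$$

By (5), Lemma 6 applies with $y=1$, $\Delta=0$ and $\omega=4\alpha\tau+4\sqrt{r/m}\,\|M\|$. The claim follows because $\sqrt{\kappa r/m}=\sqrt m/n$. ∎

## D The Middle Factor

*Proof of Theorem 8, part 1.* Let $v$ be the indicator of the first $\lceil4r/\lambda^2\rceil$ buckets, and put $B=B(v)$. The entries of $B$ are independent and lie in $\{0,\pm1\}$. Since $\lambda^2\le r$, the expected number $q$ of nonzero entries lies in $[4r/\lambda,5r/\lambda]$.

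Call a nonzero entry *isolated* if it is the only one in its row and in its column. The expected number of nonzero entries that are not isolated is at most $2q^2/r\le10q/\lambda$. By the inequalities of Chebyshev and Markov, with probability $1-O(1/\lambda)$ we have $\|B\|^2\le2q$ and at least $q/4\ge K$ isolated entries. Fix such a $B$ and $K$ isolated entries $(a_l,a_l')$.

Write $M=\sum_{l\le K}\sigma_lp_lq_l^\top$. Let row $a_l$ of $A$ be $B_{a_la_l'}\sqrt{\sigma_l}\,p_l^\top$, and let row $a'_l$ of $A'$ be $\sqrt{\sigma_l}\,q_l^\top$. Set all other rows to zero. Then

$$A^\top BA'=M,\qquad\|A\|^2=\|A'\|^2=\|B^\top A\|^2=\|BA'\|^2=\|M\|_* .$$

The product $X=U(\phi(A))^\top B\,W(\phi'(A'))$ has mean $M$. Applying (9) to each outer factor gives

$$\mathbb E\|X-M\|^2\le\frac3m\|M\|^2+\Big(\frac{4n}m+\frac{n^2}{m^2}\|B\|^2\Big)\|M\|_*^2\le17\,\frac{K\lambda}r\|M\|^2 .$$

The last step uses $n/m=\lambda/r$, $\|B\|^2\le10r/\lambda$ and $\|M\|_*^2\le K\|M\|^2$. Markov's inequality finishes the proof. ∎

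*Proof of Theorem 8, part 2.* Lemma 9 holds for all three factors with probability at least $0.9$. Let $X$ be the product obtained from any three unit tables, and put $k=r/\lambda^{3/2}\ge1$.

For $a\le0.8r$ we have $\rho_a\ge0.1\sqrt{\lambda/r}$. Since $\lambda$ is large, the second bound of Lemma 9 shows that each factor has at most $r/4$ singular values below $0.05\sqrt{\lambda/r}$. Applying (5) twice, $X$ has at least $r/4$ singular values of size at least $c(\lambda/r)^{3/2}$. Hence $\|X\|\ge c/k$.

The first bound of Lemma 9 gives $\sigma_a\le10/\sqrt a$ for each factor and each $a\le r/\lambda$. The singular value $\sigma_{3a-2}(X)$ is at most the product of the $a$-th singular values of the three factors. So $\sigma_j(X)\le Cj^{-3/2}$ for $j\le K$. Using Cauchy–Schwarz for the indices $j\le k$, we obtain

$$\sum_{j\le K}\sigma_j(X)\le\sqrt k\,\|X\|+C\sum_{j>k}j^{-3/2}\le\sqrt k\,\|X\|+\frac C{\sqrt k}\le C\sqrt k\,\|X\| .$$

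The nonzero singular values of $M$ equal $\|M\|/\sqrt K$. By von Neumann's inequality, $\langle M,X\rangle^2\le C(k/K)\|M\|^2\|X\|^2$. Minimizing the error over scalar multiples of $X$ gives $\operatorname{err}(M)\ge1-Ck/K$. ∎
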